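# SECOND-ORDER RELATIONS BETWEEN REGRESSION QUANTILE *L*-ESTIMATORS AND *M*-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop the second-order theory of *L*-estimators formed by integrating the regression quantile process. The dimension is fixed, the design is bounded, the weights are trimmed, and the conditional quantiles are linear and smooth. For non-negative weights, the Bahadur remainder is $O(n^{-1})$ in quadratic mean if and only if the weights have a square integrable density. The previous general bound was essentially $n^{-3/4}$. Under a mild arithmetic condition on the design, the remainder is asymptotically a Stratonovich integral plus a quadratic term. For identically distributed, possibly asymmetric, errors and a non-negative weight density of bounded variation, we deduce the non-degenerate limit law of $n$ times the centred difference between related *L*- and *M*-estimators. When both are efficient, the deficiency of the *L*-estimator is finite, positive and explicit. The proofs treat a regression quantile as a stopping point of an $n$-parameter filtration.

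*Key words and phrases:* Bahadur representations, deficiency, optional sampling, regression quantiles, Vervaat process.

## 1. Introduction

Suppose that $Y_1,\dots,Y_n$ are independent and that their quantiles are linear in known $p$-vectors $x_j'=(1,x_{j2},\dots,x_{jp})$, so that

$$P\{Y_j\le x_j'\beta(\tau)\}=\tau . \tag{1.1}$$

The classical case is

$$Y_j=x_j'\theta_0+Z_j, \tag{1.2}$$

where the $Z_j$ have a common, not necessarily symmetric, distribution function $F$. Then $\beta(\tau)=\theta_0+F^{-1}(\tau)a_1$, with $a_1'=(1,0,\dots,0)$.

The regression quantile $\beta_n(\tau)$ of Koenker and Bassett (1978) minimises $\sum_j\rho_\tau(Y_j-x_j'b)$, where $\rho_\tau(z)=z\{\tau-I(z<0)\}$. For a finite signed measure $H$ on a compact subinterval of $(0,1)$, the *L*-estimator of Koenker and Portnoy (1987) and its target are

$$\lambda_n=\int\beta_n\,dH,\qquad \lambda=\int\beta\,dH . \tag{1.3}$$

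If (1.2) holds and $H$ has a probability density $h$, the related *M*-estimator $\mu_n$ solves $\sum_jx_j\psi(Y_j-x_j'\mu_n)=0$, with

$$\psi(z)=\int\{F(y)-I(z\le y)\}\,h(F(y))\,dy . \tag{1.4}$$

Thus the trimmed mean is paired with Huber's estimator. Whenever an estimator is not uniquely defined, we take the lexicographically smallest solution.

Related estimators have the same linear approximation, so any statistical distinction between them must come from the next term. Jurečková and Welsh (1990), extending location results of Jurečková (1986), showed that for smooth weights the one-step *L*-estimators of Welsh (1987) differ from related *M*-estimators by $O_p(n^{-1})$, apart from the intercept. They obtained no limit law for the difference. They also remarked that analogous results could be had for (1.3). However, the representation of Koenker and Portnoy (1987) bounds the integrated remainder by its supremum, which is of order $n^{-3/4}$ up to logarithms, however smooth $H$ may be.

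When $p=1$, the integrated remainder is of order $n^{-1}$ because of an exact identity between the integrals of a monotone function and its inverse (Vervaat (1972)). That identity does not reach the slopes of a general regression. The theory of Gutenbrunner and Jurečková (1992) is of first order. Portnoy (2012) coupled the standardised regression quantile process to a Gaussian process with error $n^{-1/2+\epsilon}$, under a Cramér-type design condition, but such a coupling does not compare two estimators computed from the same data. At a single level $\tau$, Knight (2008) studied the observations that are fitted exactly, and Franguridi et al. (2020) studied the bias of order $n^{-1}$. Two-term expansions of regression *M*-estimators are due to Omelka (2010). To our knowledge, neither the order nor the form of the second term of (1.3) has been found.

We take $p$ fixed, the design bounded and $\beta$ smooth, and we assume a moment of some positive order. The precise conditions are in Section 2. Our results are as follows.

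1. For every $H\ge0$, the remainder is $O(n^{-1})$ in quadratic mean if and only if $H$ has a square integrable density. In all other cases we find its exact order (Theorem 3.1).
2. For square integrable densities we identify the term of order $n^{-1}$ (Theorem 4.1). It includes a contribution from the exactly fitted observations, which vanishes under an arithmetic condition on the design. Both of these theorems allow heteroscedasticity.
3. Under that condition and (1.2), with $h\ge0$ of bounded variation, $n(\lambda_n-\mu_n-\lambda+\theta_0)$ has an explicit non-degenerate limit law (Theorem 6.1). The limit contains a stochastic integral which is absent only when the limiting design is a one-way layout.
4. If in addition $\psi$ is the efficient score, $\lambda_n$ has a finite, positive and explicit deficiency relative to $\mu_n$ (Theorem 6.2).

For the weights and model of the third result and finite Fisher information, we also obtain a Berry–Esseen bound of order $n^{-1/2}$, with no arithmetic condition (Theorem 6.3).

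Our starting point is that an observation lying above a regression quantile can be moved freely above it without changing the fit. The vector of fitted levels is therefore a stopping point for a filtration in which each observation has its own time parameter. Optional sampling then gives exact orthogonality relations, which replace Vervaat's identity. Optional sampling on directed sets is classical (Kurtz (1980)), and related stopping-set arguments have been used for Poisson hulls by Baldin and Reiß (2016) and Last and Molchanov (2022).

Section 2 lists the conditions. Sections 3 and 4 treat *L*-estimators, Section 5 treats *M*-estimators, and Section 6 compares them.

## 2. Notation and conditions

The $x_j$ and the distribution functions $F_j$ of the $Y_j$ may depend on $n$. The measure $H$ is carried by a compact interval $J$, which lies in the interior of a compact interval $J^+\subset(0,1)$. A dot denotes differentiation in $\tau$. The design conditions are:

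CONDITION. (i) $x_{j1}=1$, $\max_j|x_j|=O(1)$, and the smallest eigenvalue of $n^{-1}\sum_jx_jx_j'$ is bounded away from zero.

(ii) The empirical distribution of the $x_j$ converges weakly to a law $\pi$ with mean $\bar x$. There is no $k\ne0$ such that $k'\bar x=0$, $k'x$ is an integer for every $x\in\operatorname{supp}\pi$, and $k'x=0$ at $p-1$ linearly independent points of $\operatorname{supp}\pi$.

The second part of (ii) holds if $\pi\{k'x=0\}=0$ whenever $k\neq0$ and $k'\bar x=0$. In particular, it holds if the limiting regressors have a joint density. It also holds for all one-way layouts. It fails for some lattice designs, such as the balanced additive $2\times2$ layout.

The conditions on the responses are:

CONDITION. (F1) Each $F_j$ is continuous and (1.1) holds on $J^+$. The function $\beta$ has a Lipschitz second derivative on $J^+$, and $x_j'\dot\beta(\tau)$ is bounded below there by a positive constant.

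(F2) $\sup_{n,j}E|Y_j|^a<\infty$ for some $a>0$.

Conditions (i), (F1) and (F2) are assumed throughout. In Sections 5 and 6 we add:

CONDITION. (E) Model (1.2) holds, parametrised so that $n^{-1}\sum_jx_jx_j'=I_p$. The measure $H$ has a probability density $h$ of bounded variation which vanishes near the ends of $J$.

We write $Y_j=F_j^{-1}(U_j)$, with $U_j$ independent and uniform on $(0,1)$, and put

$$\varepsilon_j(t)=t-I(U_j\le t),\qquad \phi_j(\tau)=1/x_j'\dot\beta(\tau),\qquad D_n(\tau)=n^{-1}\sum_j\phi_j(\tau)x_jx_j' .$$

The linear term, the rescaled remainder and a quadratic term are the following functions of $\tau$:

$$B_n=n^{-1/2}D_n^{-1}\sum_jx_j\varepsilon_j,\qquad R_n=n(\beta_n-\beta-n^{-1/2}B_n),\qquad C_n=n^{-1}\sum_j\phi_j\dot\phi_j\,x_j(x_j'B_n)^2 .$$

All moments of $B_n(\tau)$ are bounded, and $E|B_n(\tau)-B_n(\sigma)|^2\le C|\tau-\sigma|$. Here $C$ denotes a generic constant, and $c_0$ will denote a generic positive constant. Define also

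$$e_n^+(\tau)=\sum_jx_j\{I(Y_j\le x_j'\beta_n(\tau))-\tau\}.$$

Let $e_n^-$ be the same sum with strict inequalities, and let $e_n=(e_n^++e_n^-)/2$. Almost surely, the $x_j$ belonging to the zero residuals of any fit are linearly independent. The subgradient condition therefore gives $|e_n^\pm|\le p\max_j|x_j|$.

An event is *overwhelming* if its complement has probability $O(n^{-m})$ for every $m$. We write $\xi\prec b_n$, or $\xi=O_\prec(b_n)$, if $|\xi|\le n^\kappa b_n$ is overwhelming for every $\kappa>0$. The symbols $O_2$ and $o_2$ refer to the $L^2$ norm. All such statements are uniform in deterministic levels and in bounded deterministic weights. Integrals in $\tau$ are over $J$.

## 3. The order of the remainder for *L*-estimators

Put $\delta_n=\beta_n-\beta$ and $w=n^{-2/3}$. By (F1), for small $d$,

$$t_j(\tau,d):=F_j(x_j'\beta(\tau)+x_j'd)=\tau+\phi_jx_j'd+\tfrac12\phi_j\dot\phi_j(x_j'd)^2+O(|d|^3). \tag{3.1}$$

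We begin with estimates of a familiar kind. For monotonicity results related to part (c), see Neocleous and Portnoy (2008).

LEMMA 3.1. (a) *If the constants $c_j$ are bounded and $n^{-1}\le r_n\to0$, then*

$$\sup_{\tau\in J}\Big|\sum_jc_j\varepsilon_j(\tau)\Big|\prec n^{1/2},\qquad \sup_{\tau\in J,\,|d|\le r_n}\Big|\sum_jc_j\{\varepsilon_j(t_j(\tau,d))-\varepsilon_j(\tau)\}\Big|\prec(nr_n)^{1/2}.$$

(b) $\sup_J|\delta_n|\prec n^{-1/2}$, $\ \sup_J|\delta_n-n^{-1/2}B_n|\prec n^{-3/4}$, *and* $E\sup_J|\delta_n|^4=O(1)$.

(c) *On an overwhelming event, for all $j$ and all $\tau,\sigma\in J$ with $\sigma-\tau\ge w$,*

$$0\le F_j(x_j'\beta_n(\sigma))-F_j(x_j'\beta_n(\tau))\le2(\sigma-\tau).$$

PROOF. (a) Apply Bernstein's inequality at the points of an $n^{-1}$-net of polynomial size. Moving to the nearest net point changes a sum by at most $C$ plus $C$ times the number of $U_j$ in prescribed intervals of length $C/n$. The maximum of these counts over the net is $O_\prec(1)$.

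(b) A subgradient of the criterion at $\beta(\tau)+d$ is

$$\sum_jx_j\{I(U_j\le t_j(\tau,d))-\tau\}=nD_n(d-n^{-1/2}B_n)+O(n|d|^2)+O_\prec((nr_n)^{1/2}),$$

uniformly in $\tau$ and $|d|\le r_n$. Take $r_n=n^{-1/2+\kappa}$ with $\kappa$ small. On an overwhelming event, the inner product of this vector with $d$ is positive whenever $|d|=r_n$. Convexity gives the first claim. At $d=\delta_n$ the left side is the bounded vector $e_n^+$, which gives the second.

For the third, $\rho_\tau(Y-v)-\rho_\tau(Y)$ is always at least $-|v|$, and is at least $c_0|v|-2y$ if $|Y|\le y$. By (i), $\sum_j|x_j'b|\ge c_0n|b|$. Hence there is an $\eta>0$ such that $\sup_J|\beta_n|\le Cy$ unless more than $\eta n$ of the $|Y_j|$ exceed $y$. For large $y$, the exception has probability at most $2^n(Cy^{-a})^{\eta n}$. Integration in $y$ gives the claim.

(c) By (3.1) and (b),

$$F_j(x_j'\beta_n(\tau))=\tau+n^{-1/2}\phi_jx_j'B_n(\tau)+O_\prec(n^{-3/4}), \tag{3.2}$$

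uniformly in $j$ and $\tau$. Part (a), with $d=\beta(\sigma)-\beta(\tau)$, shows that the increments of $B_n$ over distances at most $2w$ are uniformly $O_\prec(w^{1/2})$. This proves (c) for $w\le\sigma-\tau\le2w$. Longer intervals can be subdivided. □

By (b), every error term below has a polynomially bounded fourth moment. A bound $O_\prec(n^{-b})$ therefore implies $O_2(n^{-b+\kappa})$ for every $\kappa>0$.

Let $t^+=\max J^+$ and $\mathbf 1=(1,\dots,1)'$. For $t\in[0,t^+]^n$, ordered coordinatewise, let

$$\mathcal F_t=\sigma\{U_jI(U_j\le t_j),\ 1\le j\le n\}.$$

A random element $T$ of $[0,t^+]^n$ is a *stopping point* if $\{T\le t\}\in\mathcal F_t$ for every $t$. Its $\sigma$-field $\mathcal F_T$ consists of the events whose intersection with $\{T\le t\}$ lies in $\mathcal F_t$ for every $t$. A coordinatewise maximum of stopping points is a stopping point, and $S\le T$ implies $\mathcal F_S\subset\mathcal F_T$.

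Set $T_j(\tau)=F_j(x_j'\beta_n(\tau))$ if all $n$ of these numbers are at most $t^+$, and set $T(\tau)=t^+\mathbf 1$ otherwise. The first case holds for all $\tau\in J$ on an overwhelming event. With $\Delta_j(\tau)=T_j(\tau)-\tau$, (3.2) gives

$$E|\Delta_j(\tau)|^q\le C_qn^{-q/2},\qquad q\ge1 . \tag{3.3}$$

We use the usual martingale of a single uniform observation, and its predictable variation:

$$M_j(t)=\frac{\varepsilon_j(t)}{1-t},\qquad \Lambda_j(t)=\int_0^{t\wedge U_j}\frac{ds}{(1-s)^3},\qquad 0\le t\le t^+ .$$

LEMMA 3.2. (a) *$T(\tau)$ is a stopping point.*

(b) *Let $S\le T$ be stopping points, $k_j$ bounded Borel functions, and $\zeta_j$ bounded $\mathcal F_S$-measurable variables. Then $\xi=\sum_j\int_{(S_j,T_j]}(k_j+\zeta_j)\,dM_j$ is $\mathcal F_T$-measurable, and*

$$E(\xi\mid\mathcal F_S)=0,\qquad E\xi^2=\sum_jE\int_{(S_j,T_j]}(k_j+\zeta_j)^2\,d\Lambda_j .$$

(c) *If $S$ and $T$ are stopping points, and either $S\le T$ or $S$ is deterministic, then*

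$$EM_j(S_j)M_l(T_l)=I(j=l)\,E\Lambda_j(S_j\wedge T_j).$$

PROOF. (a) The case $t=t^+\mathbf 1$ is trivial. For any other $t$, the event $\{T(\tau)\le t\}$ says that $F_j(x_j'\beta_n(\tau))\le t_j$ for all $j$. On this event, replace each $U_j>t_j$ by any other value exceeding $t_j$. The corresponding residuals are positive before and after the replacement, so the criterion changes only by a constant in a neighbourhood of $\beta_n(\tau)$. For a convex function, being the lexicographically smallest minimiser is a local property. Hence $\beta_n(\tau)$ is unchanged. The event is invariant under these replacements, and so belongs to $\mathcal F_t$.

(b), (c) Let $L(t)=E\{L(t^+\mathbf 1)\mid\mathcal F_t\}$ be bounded and right-continuous. We claim that

$$E\{L(t^+\mathbf 1)\mid\mathcal F_T\}=L(T). \tag{3.4}$$

Round the coordinates of $T$ up to multiples of $2^{-m}t^+$, obtaining $T^m$. For $G\in\mathcal F_T$ and a grid point $t$, the event $G\cap\{T^m=t\}$ belongs to $\mathcal F_t$. Summing over $t$ gives $EL(t^+\mathbf 1)I_G=EL(T^m)I_G$. Let $m\to\infty$. Right-continuity also makes $L(T)$ measurable for $\mathcal F_T$, so (3.4) follows. In particular, $E\{L(T)\mid\mathcal F_S\}=L(S)$ when $S\le T$.

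For bounded Borel $k$ and $\tilde k$, put $L_j(s)=\int_0^sk\,dM_j$ and $\tilde L_l(s)=\int_0^s\tilde k\,dM_l$. By independence, both

$$L_j(t_j)\qquad\text{and}\qquad L_j(t_j)\tilde L_l(t_l)-I(j=l)\int_0^{t_j}k\tilde k\,d\Lambda_j$$

are martingales of the above kind. Expanding $\xi^2$ and conditioning on $\mathcal F_S$ gives (b). The same conditioning gives (c) when $S\le T$. If $S$ is deterministic, (3.4) gives $E\{M_j(S_j)\mid\mathcal F_T\}=M_j(S_j\wedge T_j)$. We then use the second martingale with $k=I_{[0,S_j]}$ and $\tilde k=1$. □

LEMMA 3.3. *For $\tau,\sigma\in J$ and bounded constants $c_j$,*

$$\sum_jc_j\Delta_j(\tau)M_j(T_j(\sigma))=n^{-1/2}\sum_jc_j\phi_j(\tau)x_j'B_n(\tau)M_j(\sigma)+O_\prec(n^{-1/4}). \tag{3.5}$$

*Moreover, with all functions evaluated at $\tau$,*

$$\begin{aligned}D_nR_n={}&(1-\tau)\sum_jx_j\{M_j(T_j)-M_j(\tau)\}-n^{-1/2}\sum_j\phi_jM_j(\tau)x_jx_j'B_n\\&-\tfrac12C_n+e_n^++O_\prec(n^{-1/4}).\end{aligned} \tag{3.6}$$

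PROOF. By (3.1), $\Delta_j(\tau)/\{1-T_j(\sigma)\}$ is the sum of $\phi_j(\tau)x_j'\delta_n(\tau)/(1-\sigma)$, a quadratic form in $(\delta_n(\tau),\delta_n(\sigma))$ with bounded deterministic coefficients, and $O_\prec(n^{-3/2})$. Multiply by $c_j\varepsilon_j(T_j(\sigma))$ and sum. By Lemma 3.1, the last two parts contribute $O_\prec(n^{-1/2})$. In the first part, replacing $\varepsilon_j(T_j(\sigma))$ by $\varepsilon_j(\sigma)$ costs $O_\prec(n^{-1/4})$, as does replacing $\delta_n$ by $n^{-1/2}B_n$. This proves (3.5).

On an overwhelming event, $e_n^+=\sum_jx_j\{\Delta_j-\varepsilon_j(T_j)\}$. Also,

$$\varepsilon_j(T_j)=\varepsilon_j(\tau)+(1-\tau)\{M_j(T_j)-M_j(\tau)\}-\Delta_jM_j(T_j).$$

By (3.1), $\sum_jx_j\{\Delta_j-\varepsilon_j(\tau)\}=D_nR_n+\frac12C_n+O_\prec(n^{-1/4})$. Combining these with (3.5) gives (3.6). □

The smoothness of $H$ enters through the squared $L^2$ norm of its histogram,

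$$\mathcal E_n(H)=n^{1/2}\sum_k|H|(I_k)^2,\qquad I_k=[kn^{-1/2},(k+1)n^{-1/2}).$$

THEOREM 3.1. *Suppose that Conditions* (i), (F1) *and* (F2) *hold. For all large $n$ and every finite signed measure $H$ on $J$,*

$$E\Big|\lambda_n-\lambda-n^{-1/2}\int B_n\,dH\Big|^2\le Cn^{-2}\mathcal E_n(H). \tag{3.7}$$

*If $H$ has a density $h\in L^2$, then $\mathcal E_n(H)\le\int h^2$. If $H\ge0$ has no such density, then $\mathcal E_n(H)\to\infty$ and the left side of* (3.7) *is eventually at least $c_0n^{-2}\mathcal E_n(H)$.*

PROOF. Put $c_j(\tau)=(1-\tau)D_n^{-1}(\tau)x_j$ and

$$X(\tau)=\sum_jc_j(\tau)\{M_j(T_j(\tau))-M_j(\tau)\},\qquad \Gamma(\tau,\sigma)=EX(\tau)'X(\sigma).$$

By (3.6), $R_n(\tau)=X(\tau)+O_2(1)$. Let $\chi_j(\tau,t)=I(t\le T_j(\tau))-I(t\le\tau)$. If $\tau=\sigma$ or $|\tau-\sigma|\ge w$, then for every $m$,

$$\Gamma(\tau,\sigma)=\sum_jc_j(\tau)'c_j(\sigma)\,E\int\chi_j(\tau,t)\chi_j(\sigma,t)\,d\Lambda_j(t)+O(n^{-m}). \tag{3.8}$$

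Indeed, for $\sigma\ge\tau+w$, Lemma 3.1(c) lets us replace $T(\sigma)$ by $T(\tau)\vee T(\sigma)$. Lemma 3.2(c) then applies to each of the four products.

The integral in (3.8) is at most $C\max(|\Delta_j(\tau)|,|\Delta_j(\sigma)|)$ in absolute value. It vanishes unless this maximum is at least $|\tau-\sigma|/2$. By (3.3), $\Gamma(\tau,\tau)\le Cn^{1/2}$. Use the Cauchy–Schwarz inequality when $|\tau-\sigma|\le n^{-1/2}$, and (3.3) with $q=3$ otherwise. This gives

$$|\Gamma(\tau,\sigma)|\le Cn^{1/2}(1+n^{1/2}|\tau-\sigma|)^{-2}.$$

Since $\sum_k(1+|k|)^{-2}<\infty$, it follows that

$$E\Big|\int X\,dH\Big|^2\le C\mathcal E_n(H). \tag{3.9}$$

This bound used only the boundedness of the $c_j$. As $|H|(J)^2\le C\mathcal E_n(H)$, we obtain (3.7).

The inequality $\mathcal E_n\le\int h^2$ is the Cauchy–Schwarz inequality. If $H\ge0$ and $\mathcal E_n(H)$ is bounded along a subsequence, a weak $L^2$ limit of the histograms is a density of $H$. It remains to reverse (3.9) for $H\ge0$. We need three facts.

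First, $\Gamma(\tau,\tau)\ge c_0n^{1/2}$. To see this, note that $|c_j|\ge c_0$ and $\int\chi_j^2\,d\Lambda_j\ge|\Delta_j|I(U_j>t^+)$. By (3.2), $n^{1/2}\Delta_j$ is within $o_2(1)$ of $\phi_jx_j'B_n$ with the $j$th summand of $B_n$ deleted. The latter variable is independent of $U_j$, has variance at least $c_0$, and has a bounded fourth moment. Its mean absolute value is therefore bounded away from zero.

Second, $E|X(\tau)-X(\sigma)|^2\le Cn(|\tau-\sigma|+w)$. For $|\tau-\sigma|\ge w$, (3.8) expresses the left side, up to $O(n^{-m})$, as

$$\sum_jE\int|c_j(\tau)\chi_j(\tau,t)-c_j(\sigma)\chi_j(\sigma,t)|^2\,d\Lambda_j(t).$$

The bound follows from Lemma 3.1(c) and the Lipschitz continuity of the $c_j$. Closer levels can be compared through a third level at distance between $w$ and $3w$ from both. These two facts give $\Gamma(\tau,\sigma)\ge c_0n^{1/2}$ for $|\tau-\sigma|\le n^{-1/2}/q$, where $q$ is a large fixed integer.

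Third, $\Gamma(\tau,\sigma)\ge-O(n^{-m})$ for $|\tau-\sigma|\ge w$. Indeed, $\chi_j(\tau,t)\chi_j(\sigma,t)\ge0$ whenever $\tau<\sigma$ and $T_j(\tau)\le T_j(\sigma)$. If $\sigma-\tau\le n^{-1/3}$, then also $c_j(\tau)'c_j(\sigma)\ge0$. Otherwise the product of the $\chi_j$ vanishes on an overwhelming event.

Now divide each $I_k$ into $q$ equal parts and apply the Cauchy–Schwarz inequality. We obtain $\iint\Gamma\,dH\,dH\ge c_0\mathcal E_n(H)/q-o(1)$. When $\mathcal E_n(H)\to\infty$, this dominates the $O_2(1)$ difference between $R_n$ and $X$. □

For a point mass, the mean square in (3.7) has order $n^{-3/2}$, as found for sample quantiles by Duttweiler (1973). Combining Theorem 3.1 with Theorem 3.1 of Jurečková and Welsh (1990) shows that (1.3) and the one-step *L*-estimator differ by $O_p(n^{-1})$ whenever both sets of conditions hold.

## 4. Second-order representations for *L*-estimators

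We first replace the integral of the leading term in (3.6) by an Itô integral.

LEMMA 4.1. *Let $h\in L^2(J)$, and let $c_j(\tau)$ be uniformly bounded and uniformly Lipschitz real functions. Then*

$$\int h\sum_jc_j\{M_j(T_j(\tau))-M_j(\tau)\}\,d\tau=n^{-1/2}\sum_j\int hc_j\phi_j\,x_j'B_n(\tau-)\,dM_j(\tau)+o_2(1).$$

PROOF. Both integrals have $L^2$ norm at most $C\|h\|_2$. For the left one this is (3.9). For the right one it is the Itô isometry in the one-parameter filtration $\mathcal F_{\tau\mathbf 1}$. We may therefore assume that $h$ is Lipschitz and vanishes near the ends of $J$. Put $g_j=hc_j$, extended by zero, and $\gamma_j=g_j\phi_jx_j'B_n$. Then $E|\gamma_j(\tau)-\gamma_j(\sigma)|^2\le C|\tau-\sigma|$.

For $u\in[0,w)$, let $\tau_0<\dots<\tau_m$ be the points of $(u+w\mathbb Z)\cap J$. The left side is exactly the average over $u$ of

$$Q=w\sum_{j,k}g_j(\tau_k)\{M_j(T_j(\tau_k))-M_j(\tau_k)\}.$$

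It suffices to approximate $Q$ in $L^2$, uniformly in $u$.

The stopping points $S^k=T(\tau_0)\vee\dots\vee T(\tau_k)$ increase with $k$. By Lemma 3.1(c), on an overwhelming event $S^k=T(\tau_k)$ and $S_j^k-S_j^{k-1}\le2w$ for all $j,k$. Define the deterministic functions

$$G_j(t)=w\sum_kg_j(\tau_k)I(t\le\tau_k)=\int_t^1g_j(s)\,ds+O(w).$$

Summation by parts gives, on an overwhelming event,

$$Q=\sum_{k=1}^m\sum_j\int_{(S_j^{k-1},S_j^k]}\{G_j(\tau_k)-G_j(t)\}\,dM_j(t). \tag{4.1}$$

The boundary terms vanish because $g_j=0$ near the ends of $J$. On an overwhelming event, the integrand in (4.1) equals $\zeta_j^k+O(w)$, where

$$\zeta_j^k=g_j(\tau_k)(S_j^k-\tau_k)=n^{-1/2}\gamma_j(\tau_k)+O_\prec(n^{-3/4}).$$

Fix $\eta>0$, and let $k^*$ be the largest multiple of $\lfloor\eta/w\rfloor$ which is less than $k$. Put

$$Q^*=\sum_{k=1}^m\sum_j\zeta_j^{k^*}\{M_j(S_j^k)-M_j(S_j^{k-1})\}.$$

The variable $\zeta_j^{k^*}$ is $\mathcal F_{S^{k-1}}$-measurable. By Lemma 3.2(b), the differences between the $k$th terms of (4.1) and of $Q^*$ are orthogonal, and

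$$E(Q-Q^*)^2\le C\sum_{k,j}w(\eta/n+w^2)+o(1)\le C\eta+o(1),$$

since $nw^2\to0$.

The sum $Q^*$ telescopes into $O(1/\eta)$ blocks $\sum_j\zeta_j^a\{M_j(S_j^b)-M_j(S_j^a)\}$, with $\tau_b-\tau_a\le\eta$. By (3.5), each block equals

$$n^{-1/2}\sum_j\gamma_j(\tau_a)\{M_j(\tau_b)-M_j(\tau_a)\}+o_2(1).$$

By the Itô isometry, the sum of these main terms differs from $n^{-1/2}\sum_j\int\gamma_j(\tau-)\,dM_j$ by a variable with second moment at most $C\eta$. Let $n\to\infty$ and then $\eta\to0$. □

The vector $e_n(\tau)$ is generally of order one at each level. We next show that it averages out over levels. The proof starts from the description of basic solutions used by Koenker and Bassett (1978) and Knight (2008).

LEMMA 4.2. *Under Condition* (ii), *$\int hD_n^{-1}e_n\,d\tau=o_2(1)$ for every $h\in L^1(J)$.*

PROOF. *Step 1: reduction to a conditional mean.* The $e_n$ are bounded, and the $D_n^{-1}$ are uniformly bounded and uniformly Lipschitz. It therefore suffices to show that the integral of $e_n$ over any fixed interval interior to $J$ is $o_2(1)$. Replacing $e_n$ by

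$$\bar e(\tau)=n^{1/2}\int_\tau^{\tau+n^{-1/2}}e_n(s)\,ds$$

changes such an integral by $O(n^{-1/2})$. By bounded convergence, it is enough to prove $E\bar e(\tau)'\bar e(\sigma)\to0$ for fixed $\tau<\sigma$.

Choose $t\in(\tau,\sigma)$ and put $\mathcal G=\mathcal F_{t\mathbf 1}$. By the proof of Lemma 3.2(a), $e_n(s)I\{T(s)\le t\mathbf 1\}$ is $\mathcal G$-measurable. Thus $\bar e(\tau)$ equals a bounded $\mathcal G$-measurable vector on an overwhelming event. It remains to show that $E\{\bar e(\sigma)\mid\mathcal G\}\to0$ in probability.

Let $\mathcal B$ be the ball of radius $\varrho n^{-1/2}$ about $\beta(\sigma)$. Let $\bar e_\varrho$ be $\bar e(\sigma)$ with the factor $I\{\beta_n(s)\in\mathcal B\}$ inserted in the integral. Since $E|\bar e(\sigma)-\bar e_\varrho|\le C\varrho^{-2}$, we may treat $\bar e_\varrho$ with $\varrho$ fixed.

From now on we condition on $\mathcal G$. The set $\mathcal N=\{j:U_j>t\}$ is then known, and the $U_j$, $j\in\mathcal N$, are independent and uniform on $(t,1)$. The measure which puts mass $1/n$ at each $x_j$, $j\in\mathcal N$, converges in probability to $(1-t)\pi$. The bounds below depend only on $\mathcal N$, so we may work along a deterministic sequence of sets for which this convergence holds. For $b\in\mathcal B$ and large $n$, the indicators $I(Y_j<x_j'b)$ equal one outside $\mathcal N$. On $\mathcal N$ they are independent, with means bounded away from $0$ and $1$.

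*Step 2: basic solutions.* Let $\mathcal A\subset\mathcal N$ be a set of $p$ indices for which the matrix $X_{\mathcal A}$ with rows $x_j'$ is non-singular. Put $b_{\mathcal A}=X_{\mathcal A}^{-1}Y_{\mathcal A}$ and

$$S_{\mathcal A}(b)=\sum_{j\notin\mathcal A}x_jI(Y_j<x_j'b),\qquad v_{\mathcal A}(s)=(X_{\mathcal A}')^{-1}\Big\{s\sum_jx_j-S_{\mathcal A}(b_{\mathcal A})\Big\}.$$

The vector $b_{\mathcal A}$ is a minimiser at level $s$ if and only if $v_{\mathcal A}(s)\in[0,1]^p$. It is the only minimiser if $v_{\mathcal A}(s)\in(0,1)^p$. The lexicographically smallest minimiser is a vertex. Hence, when it lies in $\mathcal B$, it equals some $b_{\mathcal A}$, and then

$$e_n(s)=X_{\mathcal A}'\{\tfrac12\mathbf 1-v_{\mathcal A}(s)\}.$$

Define a measure on $\mathbb R^p$ by

$$\nu_{\mathcal A,b}(\cdot)=n^{(p+1)/2}\int_\sigma^{\sigma+n^{-1/2}}P\Big\{s\sum_jx_j-S_{\mathcal A}(b)\in\cdot\ \Big|\ \mathcal G\Big\}\,ds .$$

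Let $\nu^*_{\mathcal A,b}$ be its image under $(X_{\mathcal A}')^{-1}$, and put

$$\Theta(\mathcal A,b)=\Big|\int_{(0,1)^p}(\tfrac12\mathbf 1-v)\,\nu^*_{\mathcal A,b}(dv)\Big|+\nu^*_{\mathcal A,b}(\partial[0,1]^p).$$

The vector $b_{\mathcal A}$ is independent of the responses outside $\mathcal A$, and its density on $\mathcal B$ is at most $C|\det X_{\mathcal A}|$. Since $\mathcal B$ has volume $O(n^{-p/2})$,

$$|E(\bar e_\varrho\mid\mathcal G)|\le C_\varrho\,n^{-p}\sum_{\mathcal A}|\det X_{\mathcal A}|\sup_{b\in\mathcal B}\Theta(\mathcal A,b). \tag{4.2}$$

On a fixed neighbourhood of zero, the characteristic function of $S_{\mathcal A}(b)$ has modulus at most $\exp(-c_0n|k|^2)$. Apply Fourier inversion to a non-negative test function which is positive near zero and whose transform is supported in this neighbourhood, as in Esseen (1968). For every fixed $r$ this gives

$$\sup_yP\{|S_{\mathcal A}(b)-y|\le r\mid\mathcal G\}\le C_rn^{-p/2}. \tag{4.3}$$

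The same bound holds if any $o(n)$ summands are removed. Hence the $\nu_{\mathcal A,b}$ are uniformly bounded on bounded sets, and $\Theta\le C$.

The sets $\mathcal A$ with $|\det X_{\mathcal A}|\le\eta$ therefore contribute at most $C_\varrho\eta$ to (4.2). Also, all but $o(n)$ design points lie within $o(1)$ of $\operatorname{supp}\pi$. By compactness, it suffices to prove $\Theta(\mathcal A_n,b_n)\to0$ along sequences for which $b_n\in\mathcal B$ and

- $X_{\mathcal A_n}$ tends to a non-singular matrix $X_0$ whose rows lie in $\operatorname{supp}\pi$;
- $\nu_{\mathcal A_n,b_n}$ converges vaguely to a measure $\nu$.

*Step 3: invariance of $\nu$.* Shifting the range of $s$ by $u/n$ translates $\nu_{\mathcal A_n,b_n}$ by $un^{-1}\sum_jx_j$. By (4.3), it changes the mass of a bounded set by only $O(n^{-1/2})$. Thus $\nu$ is invariant under translation by $u\bar x$ for every real $u$.

Now fix $x\in\operatorname{supp}\pi$. Let $q_n\to\infty$ so slowly that $q_n=o(n)$ and $\mathcal N\setminus\mathcal A_n$ contains $q_n$ indices with $|x_j-x|\le q_n^{-2}$. Let $\xi_n$ be the sum of the corresponding indicators. Then

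$$S_{\mathcal A_n}(b_n)=\tilde S+\xi_nx+O(q_n^{-1}),$$

where $\tilde S$ is independent of those indicators and satisfies (4.3). Let $g$ be continuous with compact support. By uniform continuity and (4.3), deleting the last term changes $n^{p/2}Eg(y-S_{\mathcal A_n}(b_n))$ by $o(1)$, uniformly in $y$. By (4.3) again, $n^{p/2}Eg(y-\tilde S-ix)$ is bounded uniformly in $y$ and $i$.

The law of $\xi_n$, a sum of independent Bernoulli variables with diverging variance, is unimodal and its largest atom tends to zero. Hence the total variation distance between $\xi_n$ and $\xi_n+1$ tends to zero. It follows that $\nu$ is invariant under translation by $x$.

*Step 4: conclusion.* Let $\nu^*$ be the image of $\nu$ under $(X_0')^{-1}$. The rows of $X_0$ lie in $\operatorname{supp}\pi$, so $\nu^*$ is $\mathbb Z^p$-periodic and defines a finite measure on the torus. Let $k$ be the $i$th column of $X_0^{-1}$. The $i$th marginal of this measure is invariant under the subgroup of $\mathbb R$ generated by

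$$\{k'x:x\in\operatorname{supp}\pi\}\cup\{uk'\bar x:u\in\mathbb R\}.$$

If this subgroup were not dense, it would be cyclic and $k'\bar x$ would be zero. Since $k$ is orthogonal to $p-1$ rows of $X_0$, a multiple of $k$ would then violate (ii). Thus every marginal is a multiple of Lebesgue measure.

Consequently $\nu^*(\partial[0,1]^p)=0$ and $\int_{(0,1)^p}(\frac12\mathbf 1-v)\,\nu^*(dv)=0$. Vague convergence now gives $\Theta(\mathcal A_n,b_n)\to0$. □

For a right-continuous function $g$ with left limits, write $g^\circ(\tau)=\{g(\tau-)+g(\tau)\}/2$.

THEOREM 4.1. *Suppose that Conditions* (i), (F1) *and* (F2) *hold, and that $H$ has a density $h\in L^2(J)$. Then*

$$\lambda_n-\lambda=n^{-1/2}\int hB_n\,d\tau+n^{-1}\Big\{\mathcal S_n+\int hD_n^{-1}\big(e_n-\tfrac12C_n\big)\,d\tau\Big\}+o_2(n^{-1}), \tag{4.4}$$

*where $\mathcal S_n$ is the Stratonovich (midpoint) integral*

$$\mathcal S_n=n^{-1/2}\sum_j\int h\,\phi_jD_n^{-1}x_jx_j'B_n^\circ\,d\varepsilon_j .$$

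*If Condition* (ii) *also holds, $e_n$ may be omitted from* (4.4).

PROOF. Let $\mathcal S_n^-$ and $\mathcal S_n^+$ denote $\mathcal S_n$ with $B_n^\circ(\tau)$ replaced by $B_n(\tau-)$ and $B_n(\tau)$, respectively. Multiply (3.6) by $hD_n^{-1}$, integrate, and apply Lemma 4.1 to each coordinate. Since $d\varepsilon_j=(1-\tau)\,dM_j-M_j\,d\tau$, we obtain

$$\int hR_n\,d\tau=\mathcal S_n^-+\int hD_n^{-1}(e_n^+-\tfrac12C_n)\,d\tau+o_2(1). \tag{4.5}$$

Apply (4.5) to the responses $-Y_j$, with weight $h(1-\cdot)$ and with the lexicographically largest minimiser. This selection is also local, so all the preceding arguments apply to it. At level $1-\tau$, the regression quantile is then $-\beta_n(\tau)$. The quantities $\varepsilon_j$, $B_n$ and $e_n^+$ become $-\varepsilon_j(\tau-)$, $-B_n(\tau-)$ and $-e_n^-(\tau)$. The left limit of the new $B_n$ is $-B_n(\tau)$. The functions $\phi_j$ and $D_n$ and the measures $d\varepsilon_j$ are simply reflected, while $\dot\phi_j$ changes sign. After a change of sign, the result is

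$$\int hR_n\,d\tau=\mathcal S_n^++\int hD_n^{-1}(e_n^--\tfrac12C_n)\,d\tau+o_2(1). \tag{4.6}$$

The average of (4.5) and (4.6) is (4.4). The last assertion is Lemma 4.2. □

Averaging over $(\tau,Y)$ and $(1-\tau,-Y)$ was used for bias correction at a single level by Franguridi et al. (2020).

## 5. Second-order representations for *M*-estimators

Under (E), each $\phi_j$ equals $\phi=f\circ F^{-1}$, where $f$ is the density of $F$, and $D_n=\phi I_p$. Put

$$\ell_n=n^{-1/2}\sum_jx_j\psi(Z_j)=\int hB_n\,d\tau,\qquad V_n=n^{-1/2}\sum_jx_jx_j'\varepsilon_j,\qquad K_n(a)=n^{-1}\sum_j(x_j'a)x_jx_j' .$$

Note that $K_n(a)b=K_n(b)a$. The next expansion is of the type obtained by Omelka (2010). We include a proof because we need it in quadratic mean and for discontinuous $h$.

THEOREM 5.1. *Suppose that Conditions* (i), (F1), (F2) *and* (E) *hold. Then*

$$\mu_n-\theta_0=n^{-1/2}\ell_n+n^{-1}\Big\{\Big(\int h\,dV_n\Big)\ell_n+\tfrac12K_n(\ell_n)\ell_n\int\phi\,dh\Big\}+o_2(n^{-1}).$$

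PROOF. The function $\psi$ is bounded, Lipschitz and non-decreasing, with $\psi(-\infty)<0<\psi(\infty)$. Almost everywhere, its derivative is $h(F(z))=-\int I\{z\le F^{-1}(\tau)\}\,dh(\tau)$. Hence

$$\psi(Z_j-x_j'd)-\psi(Z_j)=x_j'd\int_0^1\!\!\int\{t_j(\tau,ud)-\varepsilon_j(t_j(\tau,ud))\}\,dh(\tau)\,du .$$

Use (3.1), Lemma 3.1(a), and the identities $\int\tau\,dh=-1$ and $\int V_n\,dh=-\int h\,dV_n$. Uniformly in $|d|\le r_n$,

$$\begin{aligned}\sum_jx_j\psi(Z_j-x_j'd)={}&n^{1/2}\ell_n-nd+n^{1/2}\Big(\int h\,dV_n\Big)d+\frac n2K_n(d)d\int\phi\,dh\\&+O(nr_n^3)+O_\prec(n^{1/2}r_n^{3/2}).\end{aligned} \tag{5.1}$$

The left side is minus the gradient of a convex function. As in Lemma 3.1(b), we get $\mu_n-\theta_0\prec n^{-1/2}$. Substitution in (5.1) gives first $\mu_n-\theta_0=n^{-1/2}\ell_n+O_\prec(n^{-1})$, and then the stated expansion with error $O_\prec(n^{-5/4})$.

A primitive of $\psi$ is Lipschitz and grows linearly in both directions. The moment argument of Lemma 3.1(b) therefore gives $E|\mu_n|^4=O(1)$, and the error is $o_2(n^{-1})$. □

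## 6. Asymptotic relations

Assume (E), and write $T_L(F)=\int F^{-1}h\,d\tau$, so that $\lambda=\theta_0+T_L(F)a_1$. Under (ii), define the symmetric matrices

$$K(a)=\int(x'a)xx'\,d\pi(x),\qquad N(x)=xx'-K(x).$$

Thus $N(x)$ is the residual from the projection of $xx'$ on the linear functions in $L^2(\pi)$.

Let $W$ be a standard $p$-dimensional Brownian bridge. Let $V^\perp$ be an independent matrix-valued Brownian bridge with covariance $(\tau\wedge\sigma-\tau\sigma)\int N\otimes N\,d\pi$. Put

$$B=W/\phi,\qquad \ell=\int hB\,d\tau,\qquad A=B-\ell,$$

and write $EA(\tau)A(\sigma)'=r(\tau,\sigma)I_p$. We use $\|\cdot\|$ for the Frobenius norm.

THEOREM 6.1. *Suppose that Conditions* (i), (ii), (F1), (F2) *and* (E) *hold. Then $n\{\lambda_n-\mu_n-T_L(F)a_1\}$ converges in distribution, with its first two moments, to*

$$\Xi=\int h(\tau)\,dV^\perp(\tau)A(\tau)-\frac12\int K(A(\tau))A(\tau)\,\phi(\tau)\,dh(\tau). \tag{6.1}$$

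*The first term is a Wiener integral conditionally on $A$. For every $c\ne0$,*

$$\begin{aligned}\operatorname{Var}(c'\Xi)={}&\int|N(x)c|^2d\pi\int h(\tau)^2r(\tau,\tau)\,d\tau\\&+\frac12\|K(c)\|^2\iint r(\tau,\sigma)^2\phi(\tau)\phi(\sigma)\,dh(\tau)\,dh(\sigma)>0 .\end{aligned} \tag{6.2}$$

*The first term of* (6.1) *vanishes if and only if $\pi$ has exactly $p$ support points.*

PROOF. Put $W_n=\phi B_n$, $N_{nj}=x_jx_j'-K_n(x_j)$ and $V_n^\perp=n^{-1/2}\sum_jN_{nj}\varepsilon_j$. Then $V_n=V_n^\perp+K_n(W_n)$. The normalisation in (E) gives

$$\sum_jN_{nj}x_{ji}=0,\qquad 1\le i\le p. \tag{6.3}$$

By Theorem 4.1, the coefficient of $n^{-1}$ in the expansion of $\lambda_n$ is

$$\int h\,dV_nB_n^\circ-\frac12\int h\dot\phi\,K_n(B_n)B_n\,d\tau .$$

The midpoint rule is exact for quadratic functions, so $d\{K_n(W_n)W_n\}=2K_n(dW_n)W_n^\circ$. Almost surely, $h$ and $W_n$ have no common discontinuity. Integration by parts against $h/\phi$ turns the coefficient into

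$$\Xi_{Ln}=\int h\,dV_n^\perp B_n^\circ-\frac12\int K_n(B_n)B_n\,\phi\,dh .$$

Similarly, the coefficient in Theorem 5.1 is

$$\Xi_{Mn}=\int h\,dV_n^\perp\,\ell_n-\int K_n(B_n)\ell_n\,\phi\,dh+\frac12\int K_n(\ell_n)\ell_n\,\phi\,dh .$$

Each of these integrals has the form $n^{-1}\sum_{j,l}\omega_{jl}k(U_j,U_l)$. Here $\omega_{jl}$ is either $N_{nj}x_l$ or $K_n(x_j)x_l$, and $k$ is a fixed bounded kernel which integrates to zero in each argument.

The terms with $j=l$ obey a law of large numbers in $L^2$. For the first kind of weight their mean is zero, by (6.3). For the second kind it tends to the mean of the corresponding Gaussian quadratic form.

The sum over $j\ne l$ has $L^2$ norm at most $C\|k\|_2$. As in Rubin and Vitale (1980), approximate $k$ in $L^2$ by finite sums of products of bounded centred functions. The approximating statistics converge jointly by the central limit theorem, and they have bounded fourth moments. By (6.3), the Gaussian limits arising from $W_n$ and $V_n^\perp$ are independent.

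It follows that $(\Xi_{Ln},\Xi_{Mn})$ converges in distribution, with second moments, to the pair $(\Xi_L,\Xi_M)$ obtained by substituting $V^\perp$, $B$, $\ell$ and $K$. Completing the square gives $\Xi_L-\Xi_M=\Xi$.

Given $A$, the first term of (6.1) is centred. Since $\int hA\,d\tau=0$, its conditional variance in direction $c$ is $\iint h^2\{c'N(x)A\}^2\,d\pi\,d\tau$. Also $c'K(A)A=A'K(c)A$, and the covariance of this quadratic form at levels $\tau$ and $\sigma$ is $2r(\tau,\sigma)^2\|K(c)\|^2$. This proves the equality in (6.2).

For positivity, note first that $K(c)a_1=c\neq0$. Suppose that the double integral in (6.2) were zero. Then $\int A_1^2\phi\,dh$ would be constant almost surely, where $A_1$ is the first coordinate of $A$. The form $\int g^2\phi\,dh$ would therefore vanish on the support of $A_1$, which is the space of continuous $g$ on $J$ with $\int hg\,d\tau=0$.

Since $dh\ne0$, there is a continuous $g_0$ with $\int g_0^2\phi\,dh\ne0$. Apply the form to $g_0(\tau)\cos m\tau$ and $g_0(\tau)\sin m\tau$, each centred by its $h$-mean. These means tend to zero as $m\to\infty$, so the two values have a sum tending to $\int g_0^2\phi\,dh$. This is a contradiction.

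Finally, the description of the support of $A_1$ shows that $r(\tau,\tau)>0$. The first term of (6.1) therefore vanishes exactly when $N=0$ on $\operatorname{supp}\pi$, that is, when the linear functions on $\operatorname{supp}\pi$ form an algebra. These functions span a space of dimension $p$, contain the constants and separate points. By the Stone–Weierstrass theorem, they form an algebra if and only if there are $p$ support points. □

Theorem 6.1 shows that $n^{-1}$ is the exact order of the difference in every direction. When the two estimators are efficient, it also measures how much is lost by using $\lambda_n$.

THEOREM 6.2. *In addition to the conditions of Theorem* 6.1, *suppose that $f$ is positive and absolutely continuous on $\mathbb R$, with $-d\log f(z)/dz=i_F\psi(z)$, where $i_F$ is the Fisher information. For $|c|=1$,*

$$\operatorname{Var}(c'\lambda_n)=\frac1{ni_F}+\frac{v_L}{n^2}+o(n^{-2}),\qquad \operatorname{Var}(c'\mu_n)=\frac1{ni_F}+\frac{v_M}{n^2}+o(n^{-2}),$$

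*where $v_L-v_M=\operatorname{Var}(c'\Xi)$. Hence the variance deficiency of $c'\lambda_n$ relative to $c'\mu_n$, in the sense of Hodges and Lehmann* (1970), *is $i_F\operatorname{Var}(c'\Xi)\in(0,\infty)$. It is given by* (6.2) *with*

$$r(\tau,\sigma)=\frac{\tau\wedge\sigma-\tau\sigma}{\phi(\tau)\phi(\sigma)}-\frac1{i_F}.$$

PROOF. Let $\hat\theta$ denote either estimator. It is regression equivariant, so $E\hat\theta-\theta_0$ does not depend on $\theta_0$. Since $\log f$ is Lipschitz, we may differentiate under the expectation. This gives

$$\operatorname{Cov}(n^{1/2}c'\hat\theta,\,c'\ell_n)=1/i_F=\operatorname{Var}(c'\ell_n).$$

We therefore have the exact identity

$$\operatorname{Var}(c'\hat\theta)=\frac1{ni_F}+\operatorname{Var}\{c'(\hat\theta-n^{-1/2}\ell_n)\}.$$

By the proof of Theorem 6.1, the expansions hold with $v_L=\operatorname{Var}(c'\Xi_L)$ and $v_M=\operatorname{Var}(c'\Xi_M)$.

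Next, $E\varepsilon_j(\tau)\psi(Z_j)=\phi(\tau)/i_F$. Hence $\operatorname{Cov}(B(\tau),\ell)=\operatorname{Var}(\ell)=I_p/i_F$ for every $\tau$. This gives the formula for $r$ and shows that $\ell$ is independent of $(A,V^\perp)$. Substituting $B=A+\ell$ gives

$$\Xi_M=\Big\{\int h\,dV^\perp-\int K(A)\phi\,dh\Big\}\ell-\frac12K(\ell)\ell\int\phi\,dh .$$

Its conditional mean given $(A,V^\perp)$ is constant, whereas $\Xi$ is a function of $(A,V^\perp)$. Thus $\Xi$ and $\Xi_M$ are uncorrelated, and $v_L-v_M=\operatorname{Var}(c'\Xi)$. □

The biases do not depend on $\theta_0$, so Theorem 6.2 also compares mean squared errors after bias correction. The sign agrees with the second-order efficiency of maximum likelihood (Efron (1975)). The finiteness and the value of the deficiency depend on the expansion in Theorem 4.1.

As an example, let $F$ be Huber's least favourable distribution with corner $k$, and let $\alpha=F(-k)$. Then $\lambda_n$ is the $\alpha$-trimmed mean of the regression quantiles, $\mu_n$ is Huber's estimator, $i_F=1-2\alpha$ and $\phi(\alpha)=k\alpha$. The deficiency is

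$$d_1\int|N(x)c|^2\,d\pi+d_2\|K(c)\|^2,$$

where

$$d_1=\frac1{1-2\alpha}\Big\{\int_{-k}^k\frac{F(1-F)}f\,dz-1\Big\},\qquad d_2=\frac1{k^2}-\frac{2\alpha}{1-2\alpha}.$$

Suppose that the regressors are independent, symmetric and standardised under $\pi$. The deficiency for a slope is then $(p-3+m_4)d_1+2d_2$, where $m_4$ is the fourth moment of the corresponding regressor. For $k=1.4$ we have $d_1\approx1.0$ and $d_2\approx0.26$. Each further regressor therefore costs the *L*-estimator about one more observation.

Finally, Theorem 3.1 yields the classical rate of normal approximation. For the location problem, see Helmers (1977).

THEOREM 6.3. *Suppose that Conditions* (i), (F1), (F2) *and* (E) *hold, and that $F$ has finite Fisher information $i_F$. Let $\sigma_\psi^2=E\psi(Z_1)^2$ and $|c|=1$. Then*

$$\sup_y\big|P\{n^{1/2}c'(\lambda_n-\lambda)\le\sigma_\psi y\}-\Phi(y)\big|=O(n^{-1/2}).$$

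PROOF. Let $s_n$ be the smallest zero of the continuous non-increasing function

$$\Psi(s)=\sum_j(x_j'c)\,\psi(Z_j-s\,x_j'c).$$

The proof of Theorem 5.1, with $d=sc$, gives $s_n=n^{-1/2}c'\ell_n+O_2(n^{-1})$. By Theorem 3.1, $\xi=c'(\lambda_n-\lambda)-s_n$ is $O_2(n^{-1})$.

Write the error vector as $Z^\perp+v\,(x_j'c)_{j\le n}$, with the two parts orthogonal. By equivariance, each of the two statistics equals $v$ plus a function of $Z^\perp$. Given $Z^\perp$, their laws therefore differ by a translation through $\xi$. If $g$ is the joint density of $(v,Z^\perp)$, their total variation distance is at most

$$E\big(|\xi|\,|\partial_v\log g|\big)\le(E\xi^2)^{1/2}(ni_F)^{1/2}=O(n^{-1/2}).$$

It remains to treat $s_n$, for which $P(s_n\le s)=P\{\Psi(s)\le0\}$. Take $s=n^{-1/2}\sigma_\psi y$ with $|y|\le\log n$. Then $\Psi(s)$ is a sum of bounded independent variables, with mean $-n^{1/2}\sigma_\psi y+O(y^2)$ and variance $n\sigma_\psi^2+O(n^{1/2}|y|)$. By the Berry–Esseen theorem,

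$$P(s_n\le s)=\Phi\{y+O(n^{-1/2}y^2)\}+O(n^{-1/2})=\Phi(y)+O(n^{-1/2}).$$

Monotonicity extends the bound to all $y$. □
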